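# Convergence of Two-Layer Regression with Nonlinear Units Beyond a Fixed ReLU State

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax and ReLU are basic nonlinear units of large language models. Deng, Song and Xie studied a regression problem that composes the two. Their approximate Newton method converges to the optimum if no ReLU changes state and the initial distance is exponentially small in the norm bound.

We remove the fixed-state assumption for arbitrary weights under a small Gaussian perturbation. With high probability, every preactivation at a nondegenerate global optimum is either exactly zero or at least inverse polynomial. Consequently, an approximate Newton method converges linearly to the global optimum from any point whose excess loss is below an inverse polynomial threshold. It takes input-sparsity time per iteration, and the optimum may lie on ReLU kinks.

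We also remove the warm start. For $n$ neurons in dimension $d$, a second algorithm reaches the optimal loss in time $K^{O(d)}n\log(1/\epsilon)$, where $K$ depends only logarithmically on $n$. Without perturbation, the first task is NP-hard and the second is W[1]-hard.

## 1 Introduction

**Large language models.** Transformers combine attention layers, built on softmax, with feed-forward layers, often built on ReLU. A line of work studies these units through regression problems that isolate them [LSZ23, DLS23, DSX23, LSWY23].

**Nonlinear units.** We write $f(z):=\exp(z)/\langle\exp(z),\mathbf 1_m\rangle$ for softmax and $\phi(y):=\max\{y,0\}$ for the entrywise ReLU.

**Softmax-ReLU regression.** We study the following problem.

**Definition 1.1** ([DSX23]). Let $A_1\in\mathbb R^{n\times d}$, $A_2\in\mathbb R^{m\times n}$, $b,w\in\mathbb R^m$ and $W=\mathrm{diag}(w)$. Minimize over $X:=\{x:\|x\|\le R\}$ the function
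$$F(x):=\tfrac12\|f(A_2\phi(A_1x))-b\|^2+\tfrac12\|WA_2\phi(A_1x)\|^2 .$$

This function is called $L_{\mathrm{reg}}$ in [DSX23]. Let $C(x):=A_2\,\mathrm{diag}(\mathbf 1[A_1x])A_1$. The main theorem of [DSX23] gives linear convergence to the optimum $x^*$, at cost $\widetilde O(\mathrm{nnz}(C)+d^\omega)$ per iteration. Besides norm and rank conditions, it assumes:

- the ReLU state $\mathbf 1[A_1x]$ is fixed;
- $w_i^2\ge 20+l/\sigma_{\min}(C)^2$;
- $\|x_0-x^*\|\le 0.1\,l\,m^{-1.5}(nd)^{-1/2}e^{-5R^3}$.

As printed, the state is fixed on all of $X$. Since $0\in X$, this forces $A_1=0$. We therefore read it as fixed on a ball around $x^*$ that contains $x_0$. Even this reading is restrictive: on an open set of weights, the optimum lies on a kink (Theorem 6.1).

A second theorem of [DSX23] claims convergence in loss without a fixed state. Its proof infers convexity from positivity of the Hessian inside each linear region. This inference fails at kinks, and Appendix F exhibits nonconvex instances. To our knowledge, the best general guarantee without a fixed state comes from enumerating the linear regions, in $n^{O(d)}$ time.

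Our contributions are as follows.

- **Fixed state, no warm start** (Theorem 4.4). In the setting of [DSX23], the norm bounds and the bound on the initial distance are unnecessary, and $w_i^2\ge3$ suffices. This result uses no perturbation.
- **No fixed state** (Theorem 4.5, our main result). For slightly perturbed weights, an inverse polynomial warm start gives linear convergence to the global optimum. No lower bound on $\sigma_{\min}(C)$ is assumed.
- **No fixed state and no warm start** (Theorem 5.2). For a slightly perturbed first layer and target, the time drops from $n^{O(d)}$ to $K^{O(d)}n\log(1/\epsilon)$.
- **Lower bounds** (Theorem 6.1). Under standard complexity assumptions, the last two results fail without perturbation. The warm-start tolerance must shrink polynomially with the noise, and the exponent $O(d)$ cannot become $o(d)$.

**Roadmap.** Section 2 fixes notation and Section 3 describes the objective. Sections 4 and 5 treat convergence in distance and in loss. Section 6 gives the lower bounds. Section 7 discusses related work and Section 8 concludes. All proofs are in the appendix.

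## 2 Preliminary

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The vector $\mathbf 1[y]$ indicates the positive entries of $y$.

Neuron $j$ has input weights $a_j$, the $j$-th row of $A_1$, and output weights $u_j$, the $j$-th column of $A_2$. It is *active* at $x$ if $a_j^\top x>0$. It *crosses* a set if $a_j^\top x=0$ at some point of that set. Neurons with $a_j=0$ are deleted.

Running times count operations on real numbers. The exponent of matrix multiplication is $\omega$, and $\widetilde O$ hides logarithmic factors.

## 3 Model Overview

### 3.1 Our Model

Throughout, $w_i^2\ge3$ for all $i$. Define
$$g(z):=\tfrac12\|f(z)-b\|^2+\tfrac12\|Wz\|^2,\qquad h(x):=\phi(A_1x),\qquad z(x):=A_2h(x).$$
Thus $F=g\circ z$. Let $L_{\min}:=\min_XF$. We also use
$$p(x):=\nabla g(z(x)),\qquad v_j(x):=\langle u_j,p(x)\rangle .$$
To first order, neuron $j$ contributes $v_j\phi(a_j^\top x)$ to the loss. Its kink is convex when $v_j>0$ and concave when $v_j<0$.

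### 3.2 Hessian of the outer function

**Lemma 3.1.** For every $z$, we have $\|\nabla^2g(z)-W^2\|\le(1+\sqrt2\|b\|)/2$. In particular, if $\|b\|\le1$, then
$$I\preceq\tfrac12W^2\preceq\nabla^2g(z)\preceq\tfrac32W^2 .$$

## 4 Convergence in distance

### 4.1 The optimum has a margin

**Assumption 4.1** (Perturbed weights). Let $N\ge100$ be an upper bound on $n,m,d,R,\|w\|_\infty,\|\bar A_1\|_F$ and $\|\bar A_2\|_F$. Let $\|b\|\le1$ and $1/N\le\sigma\le1$. The matrices $A_1,A_2$ are obtained from the arbitrary matrices $\bar A_1,\bar A_2$ by adding independent $\mathcal N(0,\sigma^2)$ noise to each entry.

**Definition 4.2** (Admissible optimum). A global minimizer $x^*$ is *admissible* if:

1. $\|x^*\|\le R-1/N$;
2. $L_{\min}\le F(0)-1/N$;
3. at least $4d$ neurons are active at $x^*$;
4. either $m>2d$, or $L_{\min}\ge\min_zg(z)+1/N$.

Conditions 1 and 3 correspond to the interior and activity assumptions of [DSX23], which requires more than $\max\{m,d\}$ active neurons. Condition 2 keeps $x^*$ away from the origin, where all kinks meet. Condition 4 excludes an exact fit when the output dimension is small. None of these conditions keeps $x^*$ away from the kinks.

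**Theorem 4.3** (Margin). Let $\rho=N^{-c_1}$, where $c_1$ is a sufficiently large absolute constant. Under Assumption 4.1, the following holds with probability at least $1-1/(2N)$. If $x^*$ is an admissible global minimizer, then:

- Part 1. It is the only global minimizer. Every $x\in X$ with $F(x)\le L_{\min}+\rho^{60}$ has $\|x-x^*\|<\rho^{14}$.
- Part 2. For every $j$, either $a_j^\top x^*=0$ or $|a_j^\top x^*|>\rho^{13}$.
- Part 3. Fewer than $2d$ preactivations vanish at $x^*$, and $\|A_1\|,\|A_2\|\le N^3$.

The optimum is selected, using the noise, from up to exponentially many local minimizers. A union bound over them gives only an exponentially small margin.

Our proof instead treats one neuron at a time. We first rule out nearby kinks with $v_j\approx0$, and then nearby concave kinks. Finally, we move $a_j$ and a different neuron's output weights together. This shifts the $j$-th kink while leaving the current linear piece unchanged.

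### 4.2 Convergence analysis

**Algorithm 1** (Approximate Newton method on a face). The input is a point $x_0$ and a threshold $\tau\ge0$.

1. Set $T\leftarrow\{j:|a_j^\top x_0|<\tau\}$ and $C\leftarrow C(x_0)$.
2. Compute a basis matrix $Q$ of $\mathcal V:=\{x:a_j^\top x=0\text{ for all }j\in T\}$.
3. Sample $\widetilde H$ with $0.99\,C^\top W^2C\preceq\widetilde H\preceq1.01\,C^\top W^2C$.
4. Set $S\leftarrow Q(Q^\top\widetilde HQ)^{-1}Q^\top$ and $x_1\leftarrow S\widetilde Hx_0$.
5. Repeat $x_{t+1}\leftarrow x_t-SC^\top\nabla g(Cx_t)$.

As in [DSX23], the stated costs exclude forming $C$. We form it only once.

**Theorem 4.4** (Known state). Let $\|b\|\le1$, and let $x^*$ be a local minimizer in the interior of $X$. Suppose that:

- $a_j^\top x^*=0$ exactly when $j\in T$;
- every $j\notin T$ has the same state at $x_0$ and $x^*$;
- $\|C\xi\|\ge\mu\|\xi\|$ for all $\xi\in\mathcal V$, where $\mu>0$.

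If Step 3 succeeds, then
$$\|x_t-x^*\|\le0.6^{\,t-1}\,\mu^{-1}\|WC\|\,\|x_0-x^*\|.$$
The setup costs $\widetilde O(\mathrm{nnz}(C)+(d+|T|)d^{\omega-1})$. Each iteration costs $O(\mathrm{nnz}(C)+m+d^2)$.

Taking $\tau=0$ covers the fixed-state setting at any initial distance. The term $d^\omega$ is paid once. The iteration count includes an additive logarithm of the condition number, because the contraction holds in the Hessian norm.

**Theorem 4.5** (Main result). There is an absolute constant $c$ such that, under Assumption 4.1, the following holds with probability at least $1-1/N$.

Suppose a global minimizer $x^*$ is admissible. Let $x_0\in X$, which may depend on the perturbed weights, satisfy
$$F(x_0)\le L_{\min}+N^{-c}\qquad\text{or}\qquad\|x_0-x^*\|\le N^{-c}.$$
Then Algorithm 1, with a threshold depending only on $N$, reaches $\|x_t-x^*\|\le\epsilon$ in $O(\log(N/\epsilon))$ iterations, for every $\epsilon\in(0,1)$. The setup costs $\widetilde O(\mathrm{nnz}(C)+d^\omega)$, and each iteration costs $O(\mathrm{nnz}(C)+m+d^2)$.

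To obtain failure probability $\delta$, take $N\ge1/\delta$.

## 5 Convergence in loss

Replacing $(a_j,u_j)$ by $(a_j/s,su_j)$ with $s>0$ does not change $F$. We may therefore normalize the rows of the first layer. The norm bounds $\|A_1\|,\|A_2\|\le R$ of [DSX23] then give $\sum_j\|u_j\|\le R^2\sqrt{md}$, whatever the width is.

**Assumption 5.1** (Perturbed first layer and target). Let $K\ge100$ be an upper bound on $d,m,R,\|w\|_\infty,\sum_j\|u_j\|$ and $\ln n$. Let $\|\bar a_j\|\le1$, $\|\bar b\|\le1$ and $1/K\le\sigma\le1$. We obtain $A_1,b$ from $\bar A_1,\bar b$ by adding independent $\mathcal N(0,\sigma^2)$ noise to each entry. The matrix $A_2$ is fixed.

For a cube $Z$ of side $r$, call a neuron that crosses $Z$ *heavy* if $\|u_j\|\ge r$, and *light* otherwise. The hyperplanes of the heavy neurons cut $Z$ into polytopes. Let $\mathrm{val}(Z)$ be the least value of $F$ at a vertex of these polytopes.

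**Algorithm 2** (Global refinement).

1. Let $r=r_0$ be the largest power of two that is at most $K^{-10}$. List the closed grid cubes of side $r$ contained in $\{x:1/(2K)\le\|x\|\le R\}$.
2. Compute $\mathrm{val}(Z)$ for each listed cube. If $K^{14}r^2\le\epsilon$, return the best vertex.
3. Keep the cubes whose value is within $K^{14}r^2$ of the best one.
4. Split each kept cube into $2^d$ cubes, halve $r$, and return to Step 2.

Let $\Pi:=I-\mathbf 1_m\mathbf 1_m^\top/m$. This projection removes the direction that softmax ignores.

**Theorem 5.2** (No warm start). Under Assumption 5.1, the following holds with probability at least $1-1/K$. Suppose that:

- some global minimizer satisfies $1/K\le\|x^*\|\le R-1/K$;
- $\|\Pi C(x)\xi\|\ge\|\xi\|/K$ for all $\xi$, at every $x\in X$ that has no zero preactivation and satisfies $F(x)\le L_{\min}+1/K$.

Then, for every $\epsilon\in(0,1/2)$, Algorithm 2 returns $x\in X$ with $F(x)\le L_{\min}+\epsilon$ in time
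$$K^{O(d)}\,n\log(1/\epsilon).$$

The second hypothesis is a centered version of the rank assumption in [DSX23], imposed only at nearly optimal points. If $K=\mathrm{poly}(d,\log n)$ and $d=o(\log n/\log\log n)$, the time is $n^{1+o(1)}\log(1/\epsilon)$.

## 6 Lower bounds

The first three statements below concern algorithms in the bit model.

**Theorem 6.1.**

- Part 1. Without noise, the task of Theorem 4.5 is NP-hard. This remains true under the norm and warm-start conditions of [DSX23], with their rank and weight conditions holding near the optimum.
- Part 2. Without noise, the task of Theorem 5.2 is W[1]-hard with parameter $d$, even for $K=d^{O(1)}+\ln n$.
- Part 3. With noise, no polynomial-time algorithm can replace the loss tolerance $N^{-c}$ in Theorem 4.5 by $\sqrt\sigma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor $K^{O(d)}$ in Theorem 5.2 cannot become $K^{o(d)}$, unless $k$-Clique on $q$ vertices has a randomized $q^{o(k)}$-time algorithm.
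- Part 4. On a nonempty open set of weights, every global minimizer has a zero preactivation.

## 7 Related Work

**Attention-inspired regression.** The local Newton analysis of [LSZ23, DLS23] was applied to our model in [DSX23]. Li, Song, Wang and Yin [LSWY23] considered softmax followed by a smooth activation. These analyses need a Lipschitz Hessian near the optimum.

**Optimization over ReLU inputs.** Enumerating linear regions is a standard technique [ABMM18, FGS24, Ye26]. Inverting ReLU networks is hard in general [LJDD19]. For random expansive networks and targets near the range, gradient methods recover the input up to the noise level [HV18, HHHV18]. We allow arbitrary base weights and targets, and we solve the optimization problem to any accuracy.

Deciding whether a two-layer network takes a positive value is NP-complete [FGS24] and W[1]-hard [FGHS25]. Appendix F adapts the Sidon-set construction of [FGHS25] and places it inside a warm-start ball.

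**Smoothed analysis.** The framework is due to Spielman and Teng [ST04]. The closest precedents for Theorem 4.3 are their termination analysis for linear programs [ST03] and the gap bounds of Beier and Vöcking for binary optimization [BV06]. We take from them the plan of proving a gap and then rounding an approximate solution. Our objective is continuous and nonconvex, and the noise moves its kinks. Cortild and Cartis [CC26] study smoothed iteration bounds for gradient and Newton-type methods.

**Active sets and global search.** Identifying a smooth face and then optimizing on it is classical [Wri93]. Such structure is generic in semialgebraic problems [DIL16] and supports fast local methods [DJ22]. Theorem 4.3 gives a polynomial identification radius for the present model.

Algorithm 2 is a branch-and-bound method, analyzed by counting nearly optimal cells as in [Mun11]. Lemma E.2 uses the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate [CC95].

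## 8 Conclusion

A small perturbation can replace the fixed ReLU state while preserving linear convergence to the global optimum. When the input and output dimensions are small, it also removes the warm start, at a cost nearly linear in the width.

The exponent $c$ produced by our proof is large, and its best value is open. It would also be interesting to prove a margin theorem for deeper networks.

## References

- [ABMM18] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- [BV06] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
- [CC95] L. Caffarelli, X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.
- [CC26] D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
- [DIL16] D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., 2016.
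- [DJ22] D. Davis, L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
- [DLS23] Y. Deng, Z. Li, Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411.
- [DSW22] Y. Deng, Z. Song, O. Weinstein. Discrepancy minimization in input-sparsity time. arXiv:2210.12468.
- [DSX23] Y. Deng, Z. Song, S. Xie. Convergence of two-layer regression with nonlinear units. arXiv, August 2023.
- [FGHS25] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. Preprint, 2025.
- [FGS24] V. Froese, M. Grillo, M. Skutella. Complexity of deciding injectivity and surjectivity of ReLU neural networks. arXiv:2405.19805.
- [HHHV18] W. Huang, P. Hand, R. Heckel, V. Voroninski. A provably convergent scheme for compressive sensing under random generative priors. arXiv:1812.04176.
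- [HV18] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
- [LJDD19] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. arXiv:1906.07437.
- [LSWY23] Z. Li, Z. Song, Z. Wang, J. Yin. Local convergence of approximate Newton method for two layer nonlinear regression. arXiv:2311.15390.
- [LSZ23] Z. Li, Z. Song, T. Zhou. Solving regularized exp, cosh and sinh regression problems. arXiv:2303.15725.
- [Mun11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. NIPS, 2011.
- [ST03] D. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. Math. Program., 2003.
- [ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM, 2004.
- [Wri93] S. Wright. Identifiable surfaces in constrained optimization. SIAM J. Control Optim., 1993.
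- [Ye26] Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219.

# Appendix

**Roadmap.** Appendix A bounds the Hessian of $g$. Appendix B isolates the optimum, and Appendix C proves the margin. Appendix D analyzes the Newton method. Appendix E proves convergence in loss. Appendix F proves the lower bounds.

## A Hessian

*Proof of Lemma 3.1.* Fix a direction $\xi$ and write $f=f(z)$. Put $\bar\xi_i:=\xi_i-\langle f,\xi\rangle$ and $\nu:=\sum_if_i\bar\xi_i^2$. The first and second derivatives of $f_i$ along $\xi$ are $f_i\bar\xi_i$ and $f_i(\bar\xi_i^2-\nu)$. Hence
$$\xi^\top(\nabla^2g-W^2)\xi=\sum_if_i\bar\xi_i^2\Big[(2f_i-\|f\|^2)-(b_i-\langle f,b\rangle)\Big].$$
We have $|2f_i-\|f\|^2|\le1$ and $|b_i-\langle f,b\rangle|\le\|e_i-f\|\,\|b\|\le\sqrt2\|b\|$. Since $\nu$ is a variance,
$$\nu\le(\max_i\xi_i-\min_i\xi_i)^2/4\le\|\xi\|^2/2.$$
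This proves the first claim. The second follows from $(1+\sqrt2)/2\le3/2\le w_i^2/2$. ∎

## B Bounds for perturbed weights

We use these conventions in Appendices B to D.

- The weights form one vector $\theta=(A_1,A_2)$, and $V(\theta)$ is the optimal value. Note that $0\le V\le F(0)\le2$.
- We write $\alpha\lesssim\beta$ if $\alpha\le N^{O(1)}\beta$. Hidden exponents are absolute and independent of $c_1$, which is chosen last.
- An event is *rare* if it has probability at most $N^{-2}$.
- Ties between minimizers of auxiliary problems are broken lexicographically.

We often use the bound $\Pr[|Y|\le t]\le t/s$ for a Gaussian $Y$ with any mean and standard deviation $s$.

### B.1 Regular weights

Let $\kappa:=N^{-12}$ and $z^\circ:=\arg\min g$. Call $\theta$ *regular* if:

- (R0) $\|\theta\|\le N^3$;
- (R1) for every unit vector $\xi$, fewer than $2d$ neurons have $|a_j^\top\xi|\le\kappa$;
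- (R2) if $m>2d$, then $\|z(x)-z^\circ\|\ge\kappa\|h(x)\|$ for all $x$.

**Lemma B.1.** The weights are regular outside a rare event.

*Proof.* Since $\mathbb E\|\theta\|^2\le4N^2$, condition (R0) fails with probability at most $4N^{-4}$.

The unit sphere of a space of dimension at most $d$ has a $\kappa N^{-3}$-net of size at most $(3N^3/\kappa)^d$. If (R0) holds and (R1) fails, then some net point has $2d$ preactivations in $[-2\kappa,2\kappa]$. This has probability at most
$$n^{2d}(3N^3/\kappa)^d(2N\kappa)^{2d}\le12N^{-5}.$$

For (R2), condition on $A_1$. There are at most $(n+1)^d$ activation patterns. So the vectors $h(x)$ lie in that many subspaces of dimension at most $d$. Take a net on the unit sphere of each.

If (R0) holds and (R2) fails, then $A_2\xi$ is within $2\kappa$ of $\mathbb Rz^\circ$ for some net point $\xi$. This confines at least $m-1\ge2d$ independent Gaussian coordinates to $[-2\kappa,2\kappa]$. The probability is at most
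$$(n+1)^d(3N^3/\kappa)^d(2N\kappa)^{2d}\le24N^{-6}.\qquad∎$$

Under (R0), the norms and Lipschitz constants of $h,z,p,F$ on $X$ are all $\lesssim1$. We write $h^*,z^*,p^*$ for the values at $x^*$.

**Lemma B.2.** Let $\theta$ be regular and let $x^*$ be admissible. Then:

- Part 1. $\|x^*\|,\|h^*\|,\|z^*\|,\|p^*\|\gtrsim1$ and $\langle p^*,z^*\rangle=0$.
- Part 2. More than $2d$ neurons have $a_k^\top x^*>\kappa\|x^*\|$.
- Part 3. $\|x-x^*\|\lesssim\|h(x)-h^*\|$ for all $x\in X$.

*Proof.* **Part 1.** The inequality $g(z^*)\le g(0)-1/N$ gives $\|z^*\|\gtrsim1$. By (R0), the same holds for $h^*$ and $x^*$.

If $m>2d$, strong convexity and (R2) give $\|p^*\|\ge\|z^*-z^\circ\|\gtrsim1$. Otherwise strong convexity gives $\|p^*\|^2\ge2(g(z^*)-\min g)\ge2/N$.

Finally, $t\mapsto F(tx^*)=g(tz^*)$ has an interior minimum at $t=1$, so $\langle p^*,z^*\rangle=0$.

**Part 2.** At least $4d$ neurons are active, and (R1) excludes fewer than $2d$ of them.

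**Part 3.** By (R1), some neuron $k$ from Part 2 has $|a_k^\top(x-x^*)|\ge\kappa\|x-x^*\|$. For this neuron,
$$|h_k(x)-h_k^*|\ge\kappa\min\{\|x^*\|,\|x-x^*\|\}.$$
The claim follows from Part 1 and $\|x-x^*\|\le2N$. ∎

### B.2 Isolation of the optimum

**Lemma B.3.** Fix $\lambda\in[0,1]$. Outside a rare event, the following holds. If $\theta$ is regular and $x^*$ is admissible, then every $x\in X$ with $F(x)\le L_{\min}+\lambda$ has $\|x-x^*\|\lesssim\lambda^{1/4}$.

*Proof.* Let $P(x):=p(x)h(x)^\top$, the gradient of $F(x)$ with respect to $A_2$. Let $D_\lambda$ be the Frobenius diameter of $\{P(x):x\in X,\ F(x)\le L_{\min}+\lambda\}$.

**Step 1: the diameter is small.** Suppose $\lambda>0$. Let $x,x'$ attain $D_\lambda$. Put $\theta^+:=(A_1,A_2+\sqrt\lambda\,G)$, where $G$ is an independent standard Gaussian matrix. Evaluating the new objective at $x$ and $x'$, and using Lemma 3.1, gives
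$$V(\theta^+)\le V(\theta)+\lambda+\sqrt\lambda\min\{\langle G,P(x)\rangle,\langle G,P(x')\rangle\}+N^2\lambda\big(\|Gh(x)\|^2+\|Gh(x')\|^2\big).$$
The minimum has expectation $-D_\lambda/\sqrt{2\pi}$ over $G$. Therefore
$$\sqrt{\lambda/2\pi}\;\mathbb ED_\lambda\le\mathbb EV(\theta)-\mathbb EV(\theta^+)+N^{O(1)}\lambda .$$

Put $s:=\lambda/\sigma^2$. The relative entropy of the law of $\theta^+$ with respect to that of $\theta$ is
$$\tfrac{mn}2\big(s-\ln(1+s)\big)\le mns^2/4.$$
By Pinsker's inequality and $0\le V\le2$, the two expectations of $V$ differ by $\lesssim\lambda$. So $\mathbb ED_\lambda\lesssim\sqrt\lambda$.

Markov's inequality gives $D_\lambda\lesssim\sqrt\lambda$ outside a rare event. Since $D_0\le D_\lambda$ for every $\lambda>0$, we also have $D_0=0$ almost surely.

**Step 2: from $P$ to $x$.** Put $D:=\max\{D_\lambda,\lambda\}\lesssim\sqrt\lambda$. Let $h,z,p$ be the values at a point $x$ as in the statement. If $D\ge\min\{1,\|P(x^*)\|_F/2\}$, then $D\gtrsim1$ and the claim is trivial.

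Otherwise $\|P(x)\|_F\gtrsim1$, and so $\|p\|\gtrsim1$. Put $t:=\langle p^*,p\rangle/\|p\|^2$. Since $h=P(x)^\top p/\|p\|^2$, we have
$$\|h-th^*\|\lesssim D,\qquad\|z-tz^*\|\lesssim D .$$
As $\langle p^*,z^*\rangle=0$, it follows that $|\langle p^*,z-z^*\rangle|\lesssim D$. Strong convexity gives
$$\lambda\ge\langle p^*,z-z^*\rangle+\tfrac12\|z-z^*\|^2,$$
so $\|z-z^*\|\lesssim\sqrt D$. Since $\|z^*\|\gtrsim1$, we get $|t-1|\lesssim\sqrt D$, and hence $\|h-h^*\|\lesssim\sqrt D$. Part 3 of Lemma B.2 completes the proof. ∎

## C Margin

### C.1 Nearby kinks are convex

**Lemma C.1.** Outside two rare events, the following holds. If $\theta$ is regular and $x^*$ is admissible, then every $j$ with $|a_j^\top x^*|\le\rho$ has $v_j(x^*)>0$.

*Proof.* Put $\eta:=\rho^{1/4}$ and fix $j$. We bound the probability of two cases. Each includes regularity, admissibility and $|a_j^\top x^*|\le\rho$.

**Case 1: $|v_j(x^*)|\le\eta$.** Let $z_-(x):=\sum_{k\ne j}u_k\phi(a_k^\top x)$. Let $\hat x$ minimize $g\circ z_-$ over $X_j:=\{x\in X:a_j^\top x\le\rho\}$, and put $\hat p:=\nabla g(z_-(\hat x))$. The vector $\hat p$ is independent of $u_j$.

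On $X_j$ we have $\|z-z_-\|\lesssim\rho$. Since $x^*\in X_j$, this gives $F(\hat x)-L_{\min}\lesssim\rho$. By Lemma B.3, outside one rare event common to all $j$,
$$\|\hat p-p^*\|\lesssim\rho^{1/4}.$$
Thus $\|\hat p\|\gtrsim1$ and $|\langle u_j,\hat p\rangle|\lesssim\rho^{1/4}$. Conditionally on $\hat p$, this inner product is Gaussian with standard deviation $\sigma\|\hat p\|$. So this case has probability $\lesssim\rho^{1/4}$.

**Case 2: $v_j(x^*)<-\eta$.** By Lemma B.2, some $e\in\{\pm e_1,\dots,\pm e_d\}$ has $e^\top x^*\ge\mu_0$, for a fixed $\mu_0=N^{-O(1)}$. Fix $e$, and condition on all weights except $t:=e^\top a_j$.

Let $E$ be the set of values of $t$ for which Case 2 occurs with this $e$. Take $t<t'$ in $E$, with corresponding minimizers $x,x'$. Suppose that $\Delta:=t'-t\le\ell:=\eta/(2N^9)$.

At the point $x'$, the output of neuron $j$ lies in $[0,\rho]$ under both parameters. Hence
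$$V(t)\le V(t')+N^{O(1)}\rho .$$
At the point $x$, passing from $t$ to $t'$ raises that output by some $\beta\ge0$ with $\mu_0\Delta-\rho\le\beta\le N\Delta$. By Lemma 3.1,
$$V(t')\le V(t)-\eta\beta+N^8\beta^2\le V(t)-\eta\beta/2 .$$
Together these inequalities give $\Delta\lesssim\rho/\eta$.

So $E$ meets each interval of length $\ell$ in a set of diameter $\lesssim\rho/\eta$. Partition the line into such intervals. The suprema of the Gaussian density over them sum to at most $1/\ell+1/\sigma$. Therefore $\Pr[t\in E]\lesssim\rho/\eta^2=\rho^{1/2}$.

Summing over $j$ and $e$ gives total probability $\lesssim\rho^{1/4}$. This event is rare when $c_1$ is large. ∎

### C.2 Freezing one neuron

For a fixed $j$, keep $z_-$ as above and let $z_+(x):=z_-(x)+u_ja_j^\top x$.

**Lemma C.2.** Suppose that:

- $x^*$ is the unique global minimizer and lies in the interior of $X$;
- $B$ is a ball containing $x^*$, and $v_k(x^*)>0$ for every $k$ that crosses $B$;
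- $a_j^\top x^*$ is nonzero, with sign $s\in\{-,+\}$.

Then $x^*$ is the unique minimizer of $g\circ z_s$ on $B$.

*Proof.* The function $\chi(x):=\langle p^*,z_s(x)\rangle$ is convex on $B$. Indeed, each of its terms is either linear on $B$ or a positive multiple of a ReLU.

Near $x^*$ we have $z_s=z$. So the directional derivatives of $\chi$ at $x^*$ equal those of $F$, and they are nonnegative. Thus $x^*$ minimizes $\chi$ on $B$. By strong convexity,
$$g(z_s(x))\ge L_{\min}+\tfrac12\|z_s(x)-z^*\|^2\qquad(x\in B).$$

Suppose $x\ne x^*$ is also a minimizer. Then $z_s(x)=z^*$, so $\chi$ is constant on the segment $[x^*,x]$. Each convex term of $\chi$ is then affine on this segment. Hence $z_s$ is affine there, and therefore constant. The points of the segment near $x^*$ are then global minimizers of $F$, a contradiction. ∎

### C.3 Proof of Theorem 4.3

We work with regular weights and an admissible $x^*$. Part 1 follows from Lemma B.3 with $\lambda=0$ and $\lambda=\rho^{60}$. Part 3 follows from (R0) and (R1).

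For Part 2, put $\varsigma:=\rho^{12}$ and split the noise as $\theta=\theta'+\varsigma G$. Here $\theta'$ has entry variance $\sigma^2-\varsigma^2$, and $G$ is an independent standard Gaussian vector. Let $x'$ be a global minimizer for $\theta'$. Let $B$ be the closed ball of radius $\rho^2$ around $x'$.

Outside a rare event, $\|G\|\le N^3$. The two objectives then differ by $\lesssim\varsigma$ on $X$, so $F(x')-L_{\min}\lesssim\varsigma$. Lemma B.3 gives $\|x'-x^*\|\lesssim\rho^3$, and so $x^*\in B$.

A neuron $k$ that crosses $B$ has $|a_k^\top x^*|\le2N^3\rho^2\le\rho$. By Lemma C.1, it has $v_k(x^*)>0$. Hence Lemma C.2 applies. By Lemma B.2, for each $j$ there is also a neuron $k\ne j$ with $a_k^\top x\ge\mu_1$ on all of $B$, where $\mu_1=N^{-O(1)}$ is fixed.

Now condition only on $\theta'$. The ball $B$ is then fixed, and the entries of $\theta$ are independent with standard deviation $\varsigma$. Fix $j$, and let $\hat x_\pm$ minimize $g\circ z_\pm$ on $B$. Outside the rare events above, $0<|a_j^\top x^*|\le\rho^{13}$ implies one of the following two events.

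**Negative side.** We have $\|\hat x_-\|\gtrsim1$ and $|a_j^\top\hat x_-|\le\rho^{13}$.

The point $\hat x_-$ does not depend on $a_j$. So this event has probability $\lesssim\rho^{13}/\varsigma=\rho$.

**Positive side.** For some $k\ne j$, we have $a_k^\top x\ge\mu_1$ on $B$, $\|(a_k,u_j)\|\le N^3$, and $|a_j^\top\hat x_+|\le\rho^{13}$.

Fix $k$, and condition on all weights except $(a_j,u_k)$. This determines whether the first two conditions hold, and we suppose they do. Condition further on the component of $(a_j,u_k)$ orthogonal to $(a_k,-u_j)$. What remains is
$$a_j=a_j^0+t\,a_k,\qquad u_k=u_k^0-t\,u_j,$$
where $t$ is Gaussian with standard deviation at least $\varsigma/N^3$.

On $B$, neurons $j$ and $k$ contribute $(u_ja_j^\top+u_ka_k^\top)x$ to $z_+$. This matrix does not depend on $t$, so neither does $\hat x_+$. However, $a_j^\top\hat x_+$ is affine in $t$ with slope $a_k^\top\hat x_+\ge\mu_1$. The probability is again $\lesssim\rho$.

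A union bound over $j$ and $k$ gives one more rare event. We have discarded fewer than ten rare events in total, and $10N^{-2}\le1/(2N)$. ∎

## D Newton Method

### D.1 Approximation of the Hessian

**Lemma D.1** ([DSW22, Lemma 4.5]). Let $C\in\mathbb R^{m\times d}$, and let $D$ be a positive diagonal matrix. In time $(\mathrm{nnz}(C)+d^\omega)\,\mathrm{polylog}(m/\delta)$, one can compute a diagonal matrix $\widetilde D$ with $O(d\log(m/\delta))$ nonzero entries such that, with probability at least $1-\delta$,
$$0.99\,C^\top DC\preceq C^\top\widetilde DC\preceq1.01\,C^\top DC .$$

Step 3 of Algorithm 1 applies this lemma with $D=W^2$.

*Proof of Theorem 4.4.* For $x\in\mathcal V$ near $x^*$, we have $z(x)=Cx$. Local optimality therefore gives $Q^\top C^\top\nabla g(Cx^*)=0$. All iterates from $x_1$ on lie in $\mathcal V$, and
$$x_{t+1}-x^*=(I-SH_t)(x_t-x^*),$$
where $H_t$ is the average of $C^\top\nabla^2g(Cx)C$ over the segment $[x^*,x_t]$.

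Equip $\mathcal V$ with the inner product given by $\widetilde H$. The operator $SH_t$ is self-adjoint on this space. By Lemma 3.1, its eigenvalues lie in $[0.5/1.01,\,1.5/0.99]\subset[0.4,1.6]$. So each step multiplies the error by at most $0.6$ in this norm.

The map $S\widetilde H$ is the $\widetilde H$-orthogonal projection onto $\mathcal V$, so Step 4 does not increase the error. To convert norms, use $\xi^\top\widetilde H\xi\ge2.97\mu^2\|\xi\|^2$ on $\mathcal V$ and $\widetilde H\preceq1.01\|WC\|^2I$.

Computing $Q$ costs $\widetilde O((d+|T|)d^{\omega-1})$. Each iteration uses one softmax evaluation and one product with each of $C$, $C^\top$ and $S$. ∎

### D.2 Main result

*Proof of Theorem 4.5.* Work on the event of Theorem 4.3. Take $\tau=\rho^{13}/2$, and use Lemma D.1 with $\delta=1/(2N)$.

For large $c$, either condition on $x_0$ implies $F(x_0)\le L_{\min}+\rho^{60}$. Hence $|a_j^\top(x_0-x^*)|\le N^3\rho^{14}<\tau$ for every $j$. By the margin, $T$ is exactly the set of neurons whose preactivation vanishes at $x^*$, and all other states agree. Also $|T|<2d$.

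It remains to bound $\mu$. Take a unit vector $\xi\in\mathcal V$ and put $x:=x^*+\rho^{14}\xi$. This point lies in $X$ and has the same signs as $x^*$, so $F(x)=g(Cx)$. The first-order term at $x^*$ vanishes. Part 1 of Theorem 4.3 and Lemma 3.1 give
$$\rho^{60}<F(x)-L_{\min}\le N^2\rho^{28}\|C\xi\|^2 .$$
So we may take $\mu=\rho^{16}/N$. Since $\|WC\|\le N^7$, Theorem 4.4 gives the result. ∎

## E Convergence in Loss

We now use Assumption 5.1. By Gaussian tail bounds, with probability at least $1-K^{-2}$,
$$\max_j\|a_j\|\le K,\qquad\|b\|_\infty\le1+\sqrt{8\ln K}.\tag{1}$$
Under (1), the map $z$ is $K^2$-Lipschitz. We also have $\|\nabla^2g\|\le2K^2$, and $\|p(x)\|\le2K^5$ on $X$.

### E.1 Few heavy kinks

**Lemma E.1.** Except with probability $K^{-2}$, condition (1) implies the following. Let $r\le1$ be a power of two, and let $Z\subseteq\{\|x\|\ge1/(2K)\}$ be any cube of side $r$. Then $Z$ has at most $K^6$ heavy neurons, and its light neurons satisfy $\sum\|u_j\|\le K^6r$.

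*Proof.* Fix $r\ge1/(2n)$ and a unit vector $\xi$. Define
$$Y:=\sum_j\min\Big\{\frac{\|u_j\|+1/n}{r},\,1\Big\}\cdot\mathbf 1\{|a_j^\top\xi|\le2K^3r\}.$$
The summands are independent and lie in $[0,1]$. Each indicator has mean at most $2K^4r$, so $\mathbb EY\le4K^5$. Since $\mathbb Ee^Y\le e^{2\mathbb EY}$, we get $\Pr[Y>K^6]\le e^{-K^6/2}$.

There are at most $2K$ such scales. At each scale, an $r$-net of the sphere has at most $(6n)^d\le e^{2K^2}$ points. By a union bound, $Y\le K^6$ at all these scales and net points, except with probability $K^{-2}$.

Pick $x\in Z$. Each neuron that crosses $Z$ has $|a_j^\top x|/\|x\|\le2K^2\sqrt d\,r\le K^3r$. It is therefore counted at the net point nearest to $x/\|x\|$. Thus
$$\sum_{j\text{ crosses }Z}\min\{\|u_j\|,r\}\le K^6r,$$
which gives both claims.

For $r<1/(2n)$, use a scale in $[1/(2n),1/n]$. At that scale all coefficients in $Y$ equal one, so at most $K^6$ neurons cross $Z$. ∎

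### E.2 Quadratic growth

Write $y(x):=f(z(x))$ and $\lambda:=K^{-4}$.

**Lemma E.2.** For any fixed weights, with probability at least $1-K^{-2}$ over $b$, some $\hat x\in X$ satisfies
$$F(x)\ge F(\hat x)+\tfrac\lambda2\|y(x)-y(\hat x)\|^2\qquad\text{for all }x\in X.$$

*Proof.* Write $F(x)=\Phi(x)-\langle b,y(x)\rangle+\|b\|^2/2$, where $\Phi$ does not depend on $b$. Let $\mathcal B$ consist of all vectors $\beta+\lambda y(\hat x)$, where $\beta\in\mathbb R^m$ and $\hat x$ minimizes
$$\Phi(x)-\tfrac\lambda2\|y(x)\|^2-\langle\beta,y(x)\rangle$$
over $X$. The set $\mathcal B$ is closed. Expanding the square shows that every $b\in\mathcal B$ has the claimed property.

For two pairs $(\beta,\hat x)$ and $(\beta',\hat x')$, adding the optimality inequalities gives $\langle\beta-\beta',y(\hat x)-y(\hat x')\rangle\ge0$. Hence the corresponding points of $\mathcal B$ satisfy $\|b-b'\|\ge\|\beta-\beta'\|$.

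So $b\mapsto\beta$ is a well-defined 1-Lipschitz map from $\mathcal B$ onto $\mathbb R^m$. It does not increase Lebesgue measure, and it moves each point by at most $\lambda$. If $\varphi$ is the density of $b$, then
$$\Pr[b\in\mathcal B]\ge\int\min_{\|e\|\le\lambda}\varphi(\beta+e)\,d\beta\ge\int\varphi(\beta)\Big(1-\frac{\lambda\|\beta-\bar b\|}{\sigma^2}-\frac{\lambda^2}{2\sigma^2}\Big)d\beta .$$
The last expression is at least $1-\lambda\sqrt m/\sigma-\lambda^2/(2\sigma^2)\ge1-K^{-2}$. ∎

### E.3 Proof of Theorem 5.2

Assume (1) and the conclusions of Lemmas E.1 and E.2. They hold together with probability at least $1-3K^{-2}\ge1-1/K$.

**Accuracy.** Let $Z$ be a listed cube of side $r$, and let $x\in Z$. Write $x=\sum_i\pi_ix_i$ as a convex combination of the vertices of its polytope. Only light neurons can be nonlinear on this polytope. Therefore
$$\Big\|z(x)-\sum_i\pi_iz(x_i)\Big\|\le K^6r\cdot K\sqrt d\,r\le K^8r^2 .$$
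Taylor's theorem for $g$ at $z(x)$ gives
$$\mathrm{val}(Z)\le\sum_i\pi_iF(x_i)\le F(x)+2K^{13}r^2+K^7r^2\le F(x)+K^{14}r^2 .$$

Some initial cube contains $x^*$. All values are at least $L_{\min}$, so a cube containing $x^*$ is kept in every round. The best vertex thus has excess loss at most $K^{14}r^2$. The algorithm stops with a correct answer after $O(\log(1/\epsilon))$ rounds.

**Number of kept cubes.** Each kept cube contains a point of excess loss at most $2K^{14}r^2$. Call such points *good*. Every good point has $F(x)\le F(0)+1$. Expanding this inequality gives
$$\tfrac32\|z(x)\|^2\le\tfrac32+2\|b\|_\infty .$$
By (1), all entries of $y(x)$ are then at least $K^{-O(1)}$. The same holds at $\hat x$. Since $\Pi z=\Pi\ln y$, Lemma E.2 gives
$$\|\Pi(z(x)-z(\hat x))\|\le K^{O(1)}r\qquad\text{for all good }x.\tag{2}$$

The initial cubes, cut by their heavy hyperplanes, form $K^{O(d)}$ full-dimensional polytopes. Consider one that contains a good point. Choose a point $x'$ in its interior with no zero preactivation. Its excess loss is at most $2K^{14}r_0^2+2K^7\sqrt d\,r_0\le1/K$. So the hypothesis on $\Pi C$ applies at $x'$.

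On this polytope, the map $x\mapsto z(x)-C(x')x$ involves only light neurons. Its Lipschitz constant is at most $K^7r_0\le1/(2K)$. Hence any two points of the polytope satisfy
$$\|\Pi(z(x_1)-z(x_2))\|\ge\|x_1-x_2\|/(2K).$$
By (2), the good points of the polytope have diameter at most $K^{O(1)}r$. They therefore meet at most $K^{O(d)}$ grid cubes of side $r$. Summing over the polytopes, each round keeps at most $K^{O(d)}$ cubes.

**Running time.** Each cube has at most $(K^6+2d)^d$ vertices, found by solving $d\times d$ linear systems. Finding its heavy neurons, or evaluating $F$ once, costs $O(n(m+d))$. So one round costs $K^{O(d)}n$. ∎

## F Lower bounds

### F.1 The construction

Take a graph on $[q]$ with edge set $E$, and an integer $2\le k\le q$. Label vertex $v$ by $\ell_v:=3q^2v+v^2$. A sum $\ell_u+\ell_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

For $\xi=(\xi_0,\dots,\xi_k)$, put
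$$\Lambda(s):=\phi(|\xi_0|-8|s|)=\tfrac12|8s+\xi_0|+\tfrac12|8s-\xi_0|-8|s|,$$
and define
$$\psi(\xi):=\sum_{i=1}^k\sum_{v}\Lambda(\xi_i-\ell_v\xi_0)+\sum_{1\le i<j\le k}\ \sum_{uv\in E}\Lambda\big(\xi_i+\xi_j-(\ell_u+\ell_v)\xi_0\big)-\Big(k+\tbinom k2-1\Big)|\xi_0| .$$
This function is even, vanishes when $\xi_0=0$, and is computed by $q^{O(1)}$ ReLUs. Also $|\psi(\xi)|\le q^{O(1)}\|\xi\|$.

For $\xi_0=1$, each inner sum lies in $[0,1]$. If $\psi>0$, all of them are positive. Then each $\xi_i$ is within $1/8$ of some label $\ell_{v_i}$. Each integer $\ell_{v_i}+\ell_{v_j}$ is within $3/8$ of an edge sum, and so equals it. Thus the $v_i$ form a $k$-clique. Conversely, a $k$-clique gives a point $\zeta=(1,\ell_{v_1},\dots,\ell_{v_k})$ with $\psi(\zeta)=1$.

Let $x=(t,\xi)$, so that $d=k+2$. Let $m=2d+2$. For $0<\eta\le q^{-c_2}$, with $c_2$ a large constant, use the network
$$z(x)=(o,-o),\qquad o=(t,\xi,\eta\psi(\xi)).$$
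We implement the linear coordinates through $s=\phi(s)-\phi(-s)$, applied to $s=t$ and $s=t+\xi_i$. We split $\phi(t)$ into $4d$ equal copies. We add cancelling pairs of copies of $\phi(t)$, with output weights $\pm e_i$, so that $A_2$ has full rank. Finally, we rescale each row of $A_1$ to have $\ell_1$ norm one.

Take $w_i=5$, and take $b=(\beta,-\beta)$ with $\beta=(\frac12,0,\dots,0,\frac12)$.

By Lemma 3.1, the Hessian of $\tilde g(o):=g(o,-o)$ lies between $25I$ and $75I$. The function $\tilde g$ is even in $\xi$, and $\partial_t\tilde g(0)=-1/m$. So $\tilde g(t,0,0)$ is minimized at some $t_0=\Theta(1/m)$. Call its minimum value $g_0$, and put $x^\circ:=(t_0,0)$.

At $(t_0,0,0)$, the derivative of $\tilde g$ in the last coordinate is $-\alpha$, where $\alpha=1/(m-2+2\cosh t_0)$. All other partial derivatives vanish. Since $\eta|\psi(\xi)|\le\|\xi\|$,
$$F(x)=g_0-\alpha\eta\psi(\xi)+\Theta(\|x-x^\circ\|^2).\tag{3}$$

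If there is no $k$-clique, then $L_{\min}=g_0$. If there is one, minimizing along $\zeta$ gives $L_{\min}\le g_0-\eta^2q^{-O(1)}$. In both cases,
$$\|x^*-x^\circ\|\le q^{O(1)}\eta,\qquad F(x^\circ)-L_{\min}\le q^{O(1)}\eta^2 .\tag{4}$$
So solving the regression to accuracy $\eta^2q^{-O(1)}$, in loss or in distance, decides Clique.

When a clique exists, $(t^*,\xi^*)$ and $(t^*,-\xi^*)$ are both optimal, while their midpoint is not. Hence $F$ is not convex.

### F.2 Proof of Theorem 6.1

Within distance $t_0/4$ of $x^\circ$, the neurons implementing the linear coordinates do not change state. In this ball at least $4d>m$ neurons are active, and $\|\Pi C(x)\xi'\|\ge\|\xi'\|$ for all $\xi'\in\mathbb R^d$. Also $F(0)-g_0=\Theta(m^{-2})$. By (4), every global minimizer is admissible for some $N=q^{O(1)}$.

**Proof of Part 1.** The matrix norms are at most some $R=q^{O(1)}$ that does not depend on $\eta$. Near the optimum, the rank and weight conditions of [DSX23] hold with $l=1$.

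Take $\eta=2^{-q^{c_3}}$ for a large constant $c_3$. By (4), a rational approximation of $x^\circ$ meets both warm-start conditions. It can be computed by bisection. All numbers involved have polynomial length.

**Proof of Part 2.** Take $R=5$ and $\eta=q^{-c_2}$. Then $\sum_j\|u_j\|\le d^{O(1)}$. For a suitable $K=d^{O(1)}+\ln n$, equation (3) places every point of excess loss at most $1/K$ within $t_0/4$ of $x^\circ$. So the two hypotheses of Theorem 5.2 hold. Since $d=k+2$, this is a parameterized reduction from Clique.

**Proof of Part 3.** Take $R=5$, $\sigma=q^{-c_4}$ and $\eta=\sigma^{2/5}$, with $c_4$ large. With high probability, the perturbation in either assumption changes $F$ on $X$ by at most $q^{O(1)}\sigma$. This is negligible next to the gap $\eta^2q^{-O(1)}$. So the perturbed instance still decides Clique, and (4) still holds.

Near $x^\circ$, the matrix $C(x)$ stays within $q^{O(1)}\eta$ of the map $x\mapsto(x,0,-x,0)$. The hypotheses of both theorems therefore persist, with $N,K=q^{O(1)}$. Finally, the excess loss at $x^\circ$ is at most $q^{O(1)}\sigma^{4/5}\le\sqrt\sigma$. Both claims follow.

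**Proof of Part 4.** Replace $\psi$ by $-|\xi_0|=\xi_0-2\phi(\xi_0)$. Use the single new neuron $\phi(\xi_0)$, and implement the linear term as before. By (3), $x^\circ$ is the unique minimizer.

Near $x^\circ$, the function $F$ has two smooth pieces. Their derivatives in $\xi_0$ at $x^\circ$ are $\pm\alpha\eta\ne0$. After any sufficiently small change of the weights, all global minimizers remain near $x^\circ$, and both pieces still have nonzero gradient there. So every global minimizer lies on the hyperplane between the two pieces. ∎
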